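# A Sharp Sampling Barrier for Common Descent in Performative Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A common-descent method moves along a convex combination $v$ of the objective gradients that improves every objective. With exact gradients it can stop at any performative Pareto stationary (PPS) point. We determine which of these points survive when gradients come from fresh minibatches. We assume affinely independent gradients near the PPS set, nondegenerate sub-Gaussian noise, and step sizes fixed in advance.

Suppose each step improves every minibatch objective at rate at least $c\|v\|^2$. If the iterates converge under Robbins–Monro steps, the multiplier $\lambda$ of the limit satisfies $\Sigma\lambda\ge c(\lambda^\top\Sigma\lambda)\mathbf 1$, up to an error that vanishes with the batch size. Here $\Sigma$ is an $m\times m$ noise covariance. This holds at any sensitivity, without convexity, and however the method uses its history. Among independent, equally noisy groups, one with data share $p$ therefore gets weight at most about $\sqrt{p/c}$, however large the batches are.

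The condition is sharp when $\Sigma$ is constant up to scale. With small steps and large batches, an explicit rule that knows nothing about the noise approaches every multiplier satisfying it. We prove this for nonconvex non-performative losses, and for smooth strongly convex losses below the scalar sensitivity threshold. In the second regime we also derive the equation of multiplier drift for general $\Sigma$. For multi-gradient descent, it can realize any smooth flow on a compact part of the open simplex, at arbitrarily small sensitivity.

## 1 Introduction

A lender that serves several groups would like each model update to help all of them. The update also changes who applies and what applicants report, so the next update sees different data. Performative prediction describes this loop by a distribution map $D(\theta)$ (Perdomo et al., 2020).

Anonymous (2027) extends the framework to $m$ objectives. That paper calls a model **performative Pareto stationary** (PPS) if a convex combination of its frozen-environment gradients vanishes. It studies multi-gradient descent (MGD) with exact gradients, and asks how the combination weights, or *multipliers*, drift under deployment. It leaves the effect of finite samples as a key next step.

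Stationarity alone says little, since conflicting objectives typically have an $(m-1)$-dimensional family of PPS points. What matters is which compromise is reached. With exact gradients, every PPS point is a fixed point of MGD. Stochastic analyses show that large batches make the stationarity residual small (Liu & Vicente, 2024; Chen, 2026), so one might expect large batches to preserve this freedom.

They do not. Promising each objective an improvement on the current batch restricts the long-run compromise, and the restriction does not depend on the batch size. Under the assumptions of Sec. 2, our contributions are as follows. Related work is discussed in Appendix A.

- We prove a barrier on the limits of every method with a uniform descent margin, at any sensitivity. For nonconvex losses with negligible performativity, we give a finite-time version that does not assume convergence (Sec. 3).
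- We give a rule that attains the barrier when the noise covariance has a fixed shape. We also locate the limits of simplex-normalized Nash bargaining and power-mean aggregation (Secs. 3 and 4).
- For smooth strongly convex losses below the scalar threshold, we derive the small-step, large-batch drift equation for a class of rules containing MGD. It converges globally when the covariance has a fixed shape, and can otherwise cycle (Sec. 4).
- We work out the consequences for minority groups (Sec. 5).

## 2 Problem Setup

Let $m\ge2$, $\theta\in\mathbb R^d$, and let $\Delta$ be the simplex in $\mathbb R^m$. Define

$$J_i(\tilde\theta;\theta)=\mathbb E_{Z\sim D(\theta)}\ell_i(\tilde\theta;Z),\qquad g_i(\theta)=\nabla_1J_i(\theta;\theta),\qquad G=[g_1,\dots,g_m].$$

The residual is $R(\theta)=\min_{\lambda\in\Delta}\|G(\theta)\lambda\|$, and the PPS set is $\mathcal S=\{R=0\}$. Vector inequalities are coordinatewise, and $\|u\|_\Sigma^2=u^\top\Sigma u$.

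**Assumption 2.1 (Conflicting objectives).** $G$ is Lipschitz and $\|G\|\le B(1+R)$. There are $\bar R,\sigma>0$ such that $\|G(\theta)u\|^2\ge\sigma\|u\|^2$ for all $u\perp\mathbf 1$ and all $\theta\in\mathcal N:=\{R\le\bar R\}$.

The last condition is Assumption 4.6 of Anonymous (2027), imposed only near $\mathcal S$. On $\mathcal N$ it gives a unique, continuous multiplier $\lambda(\theta)$ attaining $R(\theta)$. Let $P(\theta)$ be the orthogonal projector onto $\{G(\theta)u:u\perp\mathbf 1\}^\perp$.

**Assumption 2.2 (Sampling).** With batch size $n\ge2$, round $t$ reveals $\hat G_t=G(\theta_t)+n^{-1/2}\Xi_t$. Conditionally on the past, $\mathbb E\Xi_t=0$ and $\mathbb E\exp(\|\Xi_t\|^2/B^2)\le2$. For $\theta_t\in\mathcal N$,

$$\big\|\mathbb E[\Xi_t^\top P(\theta_t)\Xi_t]-\Sigma(\theta_t)\big\|\le Bn^{-1/2},$$

where $\Sigma$ is continuous, does not depend on $n$, and satisfies $B^{-1}I\preceq\Sigma\preceq BI$.

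Both assumptions are in force throughout. We say that $\Sigma$ has **fixed shape** $\Sigma_0$ if $\Sigma(\theta)$ is a positive multiple of $\Sigma_0$ on $\mathcal N$.

**Definition 2.3 ($c$-descent method).** Let $c\in(0,1]$. A $c$-descent method uses deterministic steps $\eta_t>0$ and updates

$$\theta_{t+1}=\theta_t-\eta_tv_t,\qquad v_t=\hat G_tw_t,\qquad w_t\in\Delta,\qquad \hat G_t^\top v_t\ge c\|v_t\|^2\mathbf 1.$$

The weights $w_t$ may depend on $\hat G_t$, on the whole history, on the instance and on internal randomness.

The central object of the paper is the convex set

$$\Lambda_c(\Sigma)=\big\{\lambda\in\Delta:\ \Sigma\lambda\ge c\|\lambda\|_\Sigma^2\mathbf 1\big\}.$$

It is unchanged when $\Sigma$ is rescaled.

**Welfare rules.** Let $h\ge0$ be continuous, concave and positively homogeneous of degree one on $\mathbb R_+^m$, and positive in the interior. Its *welfare rule* takes $v=0$ if $0\in\hat G\Delta$. Otherwise it takes $w\in\arg\min_{u\in\Delta}\|\hat Gu\|/h(u)$. For $w\in\Delta$ with $h(w)>0$, set

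$$\mathcal B_h(w)=\{b:\ \langle b,w\rangle=1,\ \ \langle b,u\rangle\ge h(u)/h(w)\ \ \forall u\ge0\}.$$

The rule has *descent constant* $c$ if all these vectors satisfy $b\ge c\mathbf 1$. For $\Sigma\succ0$, let $W_h(\Sigma)=\arg\min_{\lambda\in\Delta}\|\lambda\|_\Sigma/h(\lambda)$.

| Rule | $h(u)$ | Descent constant |
|---|---|---|
| MGD | $\sum_iu_i$ | $1$ |
| Power mean (FairGrad), $0<q<1$ | $(\sum_iu_i^q)^{1/q}$ | $1/m$ |
| Nash bargaining | $\prod_iu_i^{1/m}$ | $1/m$ |
| Targeted descent, $\bar\lambda\in\Delta$ | $c\sum_iu_i+(1-c)\min_{i:\bar\lambda_i>0}u_i/\bar\lambda_i$ | $c$ |

The middle rows are the directions of Ban & Ji (2024) and Navon et al. (2022), with weights normalized to the simplex. The last row is the rule we propose.

**Lemma 2.4 (Welfare geometry).**

(i) Either $v=0$ or $\hat G^\top v/\|v\|^2\in\mathcal B_h(w)$. Thus a rule with descent constant $c$ is a $c$-descent method. The constants in the table are valid.

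(ii) $W_h(\Sigma)$ is unique and continuous in $\Sigma$. It is characterized by $\Sigma\lambda/\|\lambda\|_\Sigma^2\in\mathcal B_h(\lambda)$. With descent constant $c$, it lies in $\Lambda_c(\Sigma)$.

(iii) For targeted descent, $W_h(\Sigma)=\bar\lambda$ if and only if $\bar\lambda\in\Lambda_c(\Sigma)$.

**Why the batch size cancels.** Near a PPS point, the direction $v$ is fitted to noise. Its apparent gain on objective $i$ overstates the true gain by about $(\Sigma\lambda)_i/n$. The method promises an apparent gain of $c\|v\|^2\approx c\|\lambda\|_\Sigma^2/n$. If the promise exceeds the overstatement, objective $i$ keeps improving at the expense of the others. Both quantities scale as $1/n$.

## 3 The Sampling Barrier and Nonconvex Analysis

Constants may depend on the instance, on $c$ and on $\theta_0$. In this section they do not depend on the method, the batch size, the steps or the horizon.

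**Theorem 3.1 (Sampling barrier).** There are $C,n_0$ with the following property. Run any $c$-descent method with $n\ge n_0$, $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Almost surely on the event that $\theta_t$ converges, its limit $\bar\theta$ satisfies $R(\bar\theta)\le C/\sqrt n$ and

$$\Sigma\lambda\ \ge\ \Big(c\|\lambda\|_\Sigma^2-C\sqrt{\tfrac{\log n}{n}}\Big)\mathbf 1,\qquad \lambda=\lambda(\bar\theta),\quad\Sigma=\Sigma(\bar\theta).$$

For a welfare rule with descent constant $c$, moreover, $\|\lambda-W_h(\Sigma)\|^2\le C\sqrt{\log n/n}$.

The theorem uses neither convexity nor small sensitivity. Its last sentence says that a welfare rule can settle only near weights that it would choose if the noise covariance were its Gram matrix.

To remove the convergence hypothesis we need a descent inequality.

**Assumption 3.2 (Approximate potentials).** There are functions $U_i$, bounded below, such that for all $\theta,\theta'$,

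$$U_i(\theta')\le U_i(\theta)+\langle g_i(\theta),\theta'-\theta\rangle+\tfrac L2\|\theta'-\theta\|^2+\kappa\|\theta'-\theta\|.$$

The nonconvex assumptions of Anonymous (2027) give this with $U_i(\theta)=J_i(\theta;\theta)$ and $\kappa$ proportional to the sensitivity. We may take $\kappa=0$ if $g_i=\nabla U_i$. This covers non-performative losses, even when deployment changes their noise or sample sizes.

Let $\psi_i(\theta)=c\|\lambda\|_\Sigma^2-(\Sigma\lambda)_i$ on $\mathcal N$, with $\lambda$ and $\Sigma$ evaluated at $\theta$. Set $\psi_i=0$ elsewhere. For a constant step $\eta$ and horizon $T$, put

$$\delta=\frac n{\eta T}+\eta+\kappa\sqrt n+\sqrt{\frac{\log n}n}.$$

**Theorem 3.3 (Finite-time barrier and selection).** Under Assumption 3.2, there are $C,\delta_0>0$ such that the following hold whenever $\delta\le\delta_0$.

(i) Every $c$-descent method satisfies $\frac1T\sum_{t<T}\mathbb E\psi_i(\theta_t)\le C\delta$ for all $i$.

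(ii) If a welfare rule has descent constant $c$, and $W_h(\Sigma(\theta))=\lambda^\star$ throughout $\mathcal N$, then

$$\frac1T\sum_{t<T}\mathbb E\|G(\theta_t)\lambda^\star\|^2\le C\delta.$$

**Corollary 3.4 (Exactly which compromises can be learned).** Suppose Assumption 3.2 holds and $\Sigma$ has fixed shape $\Sigma_0$. For $\bar\lambda\in\Delta$, let $\mathcal E=\frac1T\sum_{t<T}\mathbb E\|G(\theta_t)\bar\lambda\|^2$.

(i) If $\bar\lambda\in\Lambda_c(\Sigma_0)$, targeted descent has $\mathcal E\le C\delta$ whenever $\delta\le\delta_0$.

(ii) Otherwise there is $\delta_1>0$ such that every $c$-descent method has $\mathcal E\ge\delta_1$ whenever $\delta\le\delta_1$.

When $\kappa=0$, the error $\delta$ can be made arbitrarily small. Targeted descent knows only $c$ and $\bar\lambda$. Yet it reaches every target that a method with full knowledge of the instance can reach at the same margin.

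## 4 Strongly Convex Analysis

We now allow performativity that does not shrink with the batch size.

**Assumption 4.1 (Curvature dominates sensitivity).** Each $g_i$ is $C^3$, and for some $\alpha>0$,

$$\langle g_i(\theta)-g_i(\theta'),\theta-\theta'\rangle\ge\alpha\|\theta-\theta'\|^2.$$

This inequality holds for $\mu_i$-strongly convex, $L_i$-jointly smooth losses whenever the Wasserstein sensitivity is below $\min_i\mu_i/L_i$ (Anonymous, 2027, Lemma E.3). That is the usual scalar threshold.

Each $\lambda\in\Delta$ now has a unique stable point $x(\lambda)$, defined by $G(x(\lambda))\lambda=0$. The map $x$ is a bijection from $\Delta$ to $\mathcal S$.

Call a welfare rule **regular** if $h$ is Lipschitz and positive on $\Delta$. Such a rule has descent constant $\min_ih(e_i)/\max_\Delta h$. MGD and targeted descent are regular. The other two rules in the table are not. Constants in this section may depend on $h$.

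### 4.1 The equation of multiplier drift

At $x(\lambda)$, set $M=\sum_i\lambda_iDg_i$ and $K=G^\top M^{-1}G$. Consider absolutely continuous curves in $\Delta$ that satisfy, almost everywhere,

$$K(\lambda)\dot\lambda+\Sigma\lambda\ \in\ \|\lambda\|_\Sigma^2\,\mathcal B_h(\lambda),\qquad \Sigma=\Sigma(x(\lambda)).\tag{1}$$

For MGD in the interior of the simplex, this reads $K\dot\lambda=\|\lambda\|_\Sigma^2\mathbf 1-\Sigma\lambda$. The inclusion also describes motion along the boundary.

**Theorem 4.2 (Multiplier drift).** Suppose Assumption 4.1 holds, and run a regular rule with constant step $\eta$. For all $T,\zeta>0$ there is $\delta>0$ with the following property. If $\eta\le\delta$, $n\ge1/\delta$ and $R(\theta_0)\le\delta$, then with probability at least $1-\zeta$ some solution of (1) satisfies

$$\max_{t\le Tn/\eta}\big\|\theta_t-x\big(\lambda(\eta t/n)\big)\big\|\le\zeta.$$

To leading order, the batch size and the step only set the time scale.

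### 4.2 Convergence and its failure

**Theorem 4.3 (The barrier is attained under performativity).** Suppose Assumption 4.1 holds and $\Sigma$ has fixed shape $\Sigma_0$. For every regular rule and every $\theta_0$,

$$\lim_{\eta\to0,\ n\to\infty}\ \limsup_{t\to\infty}\ \mathbb E\big\|\theta_t-x(W_h(\Sigma_0))\big\|^2=0.$$

The points obtained in this way by regular rules with descent constant $c$ are exactly $x(\Lambda_c(\Sigma_0))$.

If deployment changes the shape of the noise, no bound on the sensitivity restores convergence of (1).

**Theorem 4.4 (Arbitrary drift at arbitrarily small sensitivity).** Let $Y$ be a smooth tangent vector field on the relative interior of $\Delta$. Let $\mathcal K$ be a compact subset of that interior, and let $\varepsilon>0$. There is an instance such that:

- its losses are quadratic with $\mu_i=L_i=1$, its data are Gaussian, and its sensitivity is at most $\varepsilon$;
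- Assumptions 2.1, 2.2 and 4.1 hold;
- for MGD, equation (1) is $\dot\lambda=\gamma Y(\lambda)$ near $\mathcal K$, for a constant $\gamma>0$.

For example, take $m=3$ and a field with a periodic orbit, and start on that orbit. Exact MGD never moves. By Theorem 4.2, sampled MGD follows the orbit for any prescribed number of revolutions, with probability tending to one as $\eta\to0$ and $n\to\infty$.

## 5 Examples

**Group losses.** Estimate objective $i$ from $\lceil p_in\rceil$ independent samples of group $i$, where $p\in\Delta$ is positive. If the per-sample gradient covariance is $C_i$, then $\Sigma=\operatorname{diag}(\operatorname{tr}(PC_i)/p_i)$.

Suppose the groups are equally noisy, meaning that these traces agree. Then $\Sigma_0=\operatorname{diag}(1/p_i)$. One such instance is $\ell_i=\frac12\|\theta-z_i\|^2$ with $z_i\sim N(e_i,I_m)$, which satisfies all our assumptions with $\kappa=0$.

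The barrier reads $\lambda_i/p_i\ge c\sum_j\lambda_j^2/p_j$. Multiplying by $p_i$ and summing gives

$$\sum_j\frac{\lambda_j^2}{p_j}\le\frac1c,\qquad\text{hence}\qquad\lambda_i\le\sqrt{p_i/c}.$$

Consider two groups with minority share $p\le\frac12$. Equal weights lie in $\Lambda_c$ if and only if $c\le2p$. For $c=\frac12$, the admissible minority weights are exactly $[1-\sqrt{1-p},\ \sqrt p\,]$. A group with 1% of the data can thus hold at most 10% of the weight.

**Standard rules.** Lemma 2.4(ii) gives the selected weights:

$$\text{MGD: }\lambda_i=p_i,\qquad\text{power mean: }\lambda_i\propto p_i^{1/(2-q)},\qquad\text{Nash: }\lambda_i\propto\sqrt{p_i}.$$

So the rule that is most egalitarian on each batch favors the majority most in the long run. For two groups, Nash bargaining attains the $c=\frac12$ bound $\sqrt p$ asymptotically as $p\to0$.

**Participation feedback.** Suppose deployment changes only the shares $p_i(\theta)$. The group losses are then non-performative, and exact MGD ignores this feedback. By Theorem 3.1, sampled MGD can converge only to points with $\lambda(\theta)\approx p(\theta)$. These are approximate stable points of retraining on the pooled population, the process whose disparities Hashimoto et al. (2018) studied.

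## 6 Conclusion

For conflicting objectives, a descent margin on each minibatch restricts the long-run compromise to $\Lambda_c(\Sigma)$. Targeted descent attains this set in the two fixed-shape regimes that we analyze. Larger batches delay the restriction without removing it. A different compromise requires a smaller margin, a different allocation of samples, early stopping, or an update outside the class.

## A Related Work

**Stochastic multi-gradient methods.** MGD goes back to Fliege & Svaiter (2000) and Désidéri (2012). The bias of its sampled direction is well known (Zhou et al., 2022; Fernando et al., 2023; Liu & Vicente, 2024). Chen (2026) bounds the stationarity residual using the quantity $\sum_t\eta_t/n_t$, which is the clock of our drift equation. Our coarse bound (2) follows the argument of that paper. Huang & Chen (2026) prove Lipschitz continuity of the direction under the same nondegeneracy condition that we use. These works concern the residual and the direction error. We characterize the compromise, for a whole class of methods.

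**Gradient aggregation.** Hu et al. (2026) prove stationarity for non-conflicting directions in the convex hull of exact gradients. They also unify the power-mean rules by duality. Definition 2.3 adds a uniform margin to their class, and our welfare rules follow their dual viewpoint. The weights $W_h(\Sigma)$ for MGD and Nash bargaining are the minimum-variance and equal-risk-contribution portfolios of finance (Maillard et al., 2010).

**Slow motion on equilibrium manifolds.** Noise-induced motion along a manifold was analyzed by Katzenberger (1991) and applied to SGD by Li et al. (2022). Our slow coordinate follows that approach. Here the drift comes from fitting the weights to the batch, and it persists as $\eta\to0$. We handle the boundary by a time change in the style of Kurtz (1991). The residual contraction in Appendix C.5 is in the spirit of Nadler (1969).

## B Discussion

**The horizon is needed.** If $\kappa=0$ and $\eta\le c/L$, then (2) and Assumption 3.2 give $\mathbb EU_i(\theta_T)\le U_i(\theta_0)+C\eta T/n$. So no objective is appreciably harmed while $T\ll n/\eta$.

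**Limitations.** Step sizes may not depend on the current batch. Momentum, double sampling and the proximal MGD of Anonymous (2027) do not promise descent on that batch, and are not covered. When $\kappa\sqrt n$ is not small, our barrier for general history-dependent methods concerns only convergent runs. The results of Sec. 4 are asymptotic, and Theorem 4.2 concerns finite horizons in slow time.

## C Proofs

### C.1 Proof of Lemma 2.4

(i) Suppose $v\ne0$. For $u\ge0$ and $t>0$, optimality and concavity give

$$\|\hat G(w+tu)\|\ge\|v\|\frac{h(w+tu)}{h(w)}\ge\|v\|\Big(1+t\frac{h(u)}{h(w)}\Big).$$

Differentiating at $t=0$ gives $\langle\hat Gu,v\rangle\ge\|v\|^2h(u)/h(w)$. Also $\langle\hat Gw,v\rangle=\|v\|^2$.

Every $b\in\mathcal B_h(w)$ has $b_i\ge h(e_i)/h(w)$. This gives the constants for MGD and targeted descent, where $c\le h\le1$ on $\Delta$. For the other two rules, $\mathcal B_h(w)$ is nonempty only for interior $w$. There $b_i=w_i^{q-1}/\sum_jw_j^q\ge1/m$, with $q=0$ for Nash bargaining.

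(ii) A minimizer, divided by its value of $h$, is the unique point of least $\Sigma$-norm in the closed convex set $\{h\ge1\}$. Uniqueness and compactness of $\Delta$ give continuity. Part (i), applied to $\Sigma^{1/2}$, gives the stated inclusion. Conversely, the inclusion implies

$$\|u\|_\Sigma\|\lambda\|_\Sigma\ge u^\top\Sigma\lambda\ge\|\lambda\|_\Sigma^2\,h(u)/h(\lambda),$$

which is optimality.

(iii) Here $h(\bar\lambda)=1$. If $b\ge c\mathbf 1$ and $\langle b,\bar\lambda\rangle=1$, then for $u\ge0$,

$$\langle b,u\rangle=c\sum_iu_i+\langle b-c\mathbf 1,u\rangle\ge h(u).$$

Hence $\mathcal B_h(\bar\lambda)=\{b\ge c\mathbf 1:\langle b,\bar\lambda\rangle=1\}$. Apply (ii). ∎

### C.2 One round

Drop the index $t$, and let $\mathbb E$ be conditional on the past. Write

$$\nu=n^{-1/2},\quad X=\|\Xi\|,\quad s=\hat G^\top v,\quad\bar s=\mathbb Es,\quad F=G^\top\mathbb Ev,$$

$$a=\nu^2+\mathbf 1^\top\bar s,\qquad\omega=R+\nu\sqrt{\log n}.$$

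Thus $s\ge0$ is the apparent gain and $F$ is the true expected gain. All moments of $X$ are bounded uniformly. On $\mathcal N$, write $\lambda=\lambda(\theta)$ and $r=PG\lambda$. Note that $r=PGu$ for every $u\in\Delta$, and $\|r\|\le R$.

**Lemma C.1.** For every $c$-descent method and every $\theta$, we have $\|v\|\le(R+\nu X)/c$ and

$$F_i\ge\tfrac12\bar s_i-C\nu^2,\qquad\bar s_i\ge c\,\mathbb E\|v\|^2\ge\tfrac c2R^2-C\nu^2.\tag{2}$$

In particular, $R^2+\mathbb E\|v\|^2\le Ca$. For $\theta\in\mathcal N$,

$$F=\bar s-\nu^2\Sigma\lambda+O(\omega a),\tag{3}$$

$$\mathbb E\|v\|^2=\|r\|^2+\nu^2\|\lambda\|_\Sigma^2+O(\omega a),\tag{4}$$

$$\mathbb Ev=r+O(a),\qquad\mathbb E\big[\|v\|^2\|w-\lambda\|\big]=O(\omega a).\tag{5}$$

*Proof.* If $\lambda$ attains $R$, then $c\|v\|^2\le\langle\hat G\lambda,v\rangle\le(R+\nu X)\|v\|$. Also $R\le\|Gw\|\le\|v\|+\nu X$. Young's inequality gives

$$\langle g_i,v\rangle\ge s_i-\nu X\|v\|\ge\tfrac12s_i-\frac{\nu^2X^2}{2c}.$$

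These bounds prove (2).

Now let $\theta\in\mathcal N$ and $Q=I-P$. Assumption 2.1 gives

$$\sqrt\sigma\|w-\lambda\|\le\|Gw\|+R\le C(R+\nu X).$$

Write $Qv=Gu$ with $u\perp\mathbf 1$, so that $\|u\|\le\|Qv\|/\sqrt\sigma$. Since $\|Qv\|^2=\langle u,s-\nu\Xi^\top v\rangle$, we obtain

$$\|Qv\|\le C(\|s\|+\nu X\|v\|).\tag{6}$$

On $\mathcal N$ we have $\|s\|\le C(1+X)^2$. Split expectations at $X=2B\sqrt{\log n}$, which is exceeded with probability at most $2n^{-4}$. By Cauchy–Schwarz on the tail,

$$\nu\,\mathbb E[X\|s\|]\le C\nu\sqrt{\log n}\;\mathbb E\|s\|+C\nu^3\le C\omega a.\tag{7}$$

Now use the decomposition

$$v=r+\nu P\Xi\lambda+\nu P\Xi(w-\lambda)+Qv.$$

Insert it in $G^\top v=s-\nu\Xi^\top v$. The four terms of $\nu\Xi^\top v$ have means $0$, $\nu^2\Sigma\lambda+O(\nu^3)$, $O(\nu^2(R+\nu))$ and $O(\omega a)$. The last bound uses (6) and (7). This proves (3).

The first three terms of the decomposition form $Pv$, so

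$$\mathbb E\|Pv\|^2=\|r\|^2+\nu^2\|\lambda\|_\Sigma^2+O(\nu(R+\nu)^2).$$

Also $\|Qv\|^2\le\|v\|\|Qv\|$ has mean $O(\omega a)$, by (6) and (7). As $(R+\nu)^2\le Ca$, this proves (4).

Taking means in the decomposition gives $\mathbb Ev=r+O(\nu(R+\nu)+\mathbb E\|s\|)$. Finally, $\mathbb E[\|v\|^2\|w-\lambda\|]\le C(R+\nu)^3$. These prove (5). ∎

Two consequences will be used on $\mathcal N$. First, (2)–(4) give

$$F_i\ge\nu^2\psi_i-C\omega a.\tag{8}$$

Second, for a welfare rule and $\lambda^\star=W_h(\Sigma(\theta))$,

$$\langle\lambda^\star,F\rangle\ge\nu^2\|\lambda-\lambda^\star\|^2/C-C\omega a.\tag{9}$$

To prove (9), note that Lemma 2.4(i) and the optimality of $\lambda^\star$ give, when $v\neq0$,

$$\langle\lambda^\star,s\rangle\ge\|v\|^2\frac{h(\lambda^\star)}{h(w)}\ge\|v\|^2\frac{\|\lambda^\star\|_\Sigma}{\|w\|_\Sigma}.$$

The outer inequality also holds when $v=0$. By (5), replacing $w$ by $\lambda$ costs $O(\omega a)$ in expectation. Then (4) gives $\langle\lambda^\star,\bar s\rangle\ge\nu^2\|\lambda^\star\|_\Sigma\|\lambda\|_\Sigma-C\omega a$. Combine this with (3) and

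$$\|\lambda^\star\|_\Sigma\|\lambda\|_\Sigma-\lambda^{\star\top}\Sigma\lambda\ge\|\lambda-\lambda^\star\|^2/C.\tag{10}$$

The left side of (10) is $\frac12\|\lambda^\star\|_\Sigma\|\lambda\|_\Sigma$ times the squared $\Sigma$-distance between the two $\Sigma$-normalized vectors. So (10) holds because $u\mapsto u/\mathbf 1^\top u$ is Lipschitz on $\{u\ge0:\|u\|_\Sigma=1\}$.

### C.3 Proof of Theorem 3.1

Work on the event that $\theta_t\to\bar\theta$. There the conditional second moments of $v_t$ are bounded, so the martingale $\sum_t\eta_t(v_t-\mathbb E_tv_t)$ converges almost surely. The series $\sum_t\eta_tv_t$ converges too. Hence the $\eta_t$-weighted averages of $\mathbb E_tv_t$ tend to zero. Since $G(\theta_t)$ converges and $\mathbb E_tv_t$ is bounded, the weighted averages of $F_t$ also tend to zero.

Summing (2) over $i$ gives $\mathbf 1^\top F\ge a/2-C\nu^2$. So the averages of $a_t$ have upper limit at most $C\nu^2$. As $R^2\le Ca$, it follows that $R(\bar\theta)\le C\nu$.

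For $n\ge n_0$, the iterates therefore eventually lie in $\mathcal N$ and have $\omega_t\le C\nu\sqrt{\log n}$. Averaging (8) and using continuity gives $\psi_i(\bar\theta)\le C\nu\sqrt{\log n}$.

For a welfare rule, $W_h(\Sigma(\theta_t))$ converges. So the averages of $\langle W_h(\Sigma(\theta_t)),F_t\rangle$ tend to zero as well. Averaging (9) gives the last claim. ∎

### C.4 Proofs of Theorem 3.3 and Corollary 3.4

Write $\operatorname{av}(\cdot)$ for the expected average over $t<T$. The quantities below are finite because $G$ is Lipschitz and $X$ has all moments.

Lemma C.1 gives $\mathbb E\|v\|^2\le Ca$ and $\mathbb E\|v\|\le Ca/\nu$. Telescoping Assumption 3.2 and using $a\ge\nu^2$,

$$\operatorname{av}(F_i)\le\frac C{\eta T}+C\Big(\eta+\frac\kappa\nu\Big)\operatorname{av}(a)\le C\delta\operatorname{av}(a).$$

Sum over $i$ and use $\mathbf 1^\top F\ge a/2-C\nu^2$. For small $\delta_0$, this gives

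$$\operatorname{av}(a)\le C\nu^2,\qquad\operatorname{av}(F_i)\le C\delta\nu^2.\tag{11}$$

The functions $\psi_i$ are bounded. By (2), we can fix a constant $A\geq 1$ so large that $R>A\nu$ implies

$$F_i\ge\tfrac c8R^2\ge\nu^2\psi_i\quad\text{for all }i.$$

For small $\delta_0$, the region $R\le A\nu$ lies in $\mathcal N$ and has $\omega\le C\delta$. By (8), the bound $F_i\ge\nu^2\psi_i-C\delta a$ then holds everywhere. With (11), this proves part (i).

For part (ii), suppose first that $R>A\nu$. Then $\nu\|G\lambda^\star\|\le\nu B(1+R)\le CR$. If instead $R\le A\nu$, then $\|G\lambda^\star\|^2\le C\|\lambda-\lambda^\star\|^2+C\nu^2$, and (9) applies. In both cases,

$$\langle\lambda^\star,F\rangle\ge\nu^2\|G\lambda^\star\|^2/C-C\delta a.$$

Averaging and using (11) proves (ii).

Corollary 3.4(i) follows from part (ii) and Lemma 2.4(iii). For Corollary 3.4(ii), choose $i$ with $c\|\bar\lambda\|_{\Sigma_0}^2>(\Sigma_0\bar\lambda)_i$. We have $R\le\|G\bar\lambda\|$ everywhere, and $\sqrt\sigma\|\lambda-\bar\lambda\|\le2\|G\bar\lambda\|$ on $\mathcal N$. So there is $\gamma>0$ such that $\psi_i\ge\gamma$ whenever $\|G\bar\lambda\|\le\gamma$.

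Since $\psi_i$ is bounded, $\psi_i\ge\gamma-C\|G\bar\lambda\|^2$ everywhere. Part (i) now gives $\gamma-C\mathcal E\le C\delta$, which proves the claim. ∎

### C.5 Proof of Theorem 4.2

Strong monotonicity gives $\|\theta-x(\lambda)\|\le\|G(\theta)\lambda\|/\alpha$. Hence $x$ is Lipschitz and $\mathcal N$ is compact. On $\mathcal S$ we have $K\lambda=K^\top\lambda=0$. For $u\perp\mathbf 1$,

$$u^\top Ku\ge\alpha\|M^{-1}Gu\|^2\ge\|u\|^2/C.\tag{12}$$

It suffices to consider a sequence of runs with $\eta\to0$, $n\to\infty$ and $R(\theta_0)\to0$, and to show that the success probability tends to one.

**Step 1: the iterates stay near $\mathcal S$.** Let $\varrho(\theta)=\min_{u\in\Delta}\|Gu\|/h(u)$, which is comparable to $R$. Let $z=Gu$, with $h(u)=1$, be the least-norm point of the convex set $\{Gu':u'\ge0,\ h(u')\ge1\}$. Thus $\|z\|=\varrho$.

Put $\hat z=v/h(w)$ and $z'=Gw/h(w)$. Optimality of $w$ gives $\|\hat z\|\le\|\hat Gu\|\le\varrho+C\nu X$. Also $\|z'-\hat z\|\le C\nu X$. The projection inequality yields

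$$\|z'-z\|^2\le\|z'\|^2-\|z\|^2\le C\nu X(\varrho+\nu X).$$

So for any $\beta>0$, we have $\|\hat z-z\|\le\beta\varrho+C_\beta\nu X$.

Let $\tilde M$ be the mean Jacobian of $G(\cdot)u$ along the step. It is uniformly bounded, and its symmetric part is uniformly positive definite. Moreover,

$$G(\theta-\eta v)u=(I-\eta h(w)\tilde M)z-\eta h(w)\tilde M(\hat z-z).$$

For small $\beta$ and $\eta$, there is therefore $c_0>0$ with $\varrho_{t+1}\le(1-c_0\eta)\varrho_t+C\eta\nu X_t$. By convexity,

$$\varrho_{t+1}^4\le(1-c_0\eta)\varrho_t^4+C\eta\nu^4X_t^4.\tag{13}$$

This holds from any starting point.

**Step 2: a clock.** Define

$$\tau_t=\eta\nu^2t,\qquad S_t=\eta\sum_{k<t}\bar s_k,\qquad\chi_t=\tau_t+\mathbf 1^\top S_t=\eta\sum_{k<t}a_k.$$

Fix $T'$, to be chosen in Step 5, and let $N=\lceil T'n/\eta\rceil$. By (13),

$$\mathbb E\max_{t\le N}R(\theta_t)^4\le CR(\theta_0)^4+C(T'+1)\nu^2\to0.$$

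So there is a deterministic $\delta'\to0$, with $\delta'\ge R(\theta_0)$, such that $\max_{t\le N}R(\theta_t)\le\delta'$ with probability tending to one.

Stop at the first $t$ with $\chi_t\ge T'$ or $R(\theta_t)>\delta'$. This time is at most $N$. Before it, $a\le C$ and $\omega=o(1)$. All sums below are stopped, so $\sum\eta a\le T'+1$ and $\sum\eta\omega a=o(1)$.

**Step 3: a slow coordinate.** Near $\mathcal S$, let $\tilde\lambda(\theta)$ minimize $\|Gu\|$ over the hyperplane $\mathbf 1^\top u=1$. This map is $C^3$, with $G\tilde\lambda=r$ and $\tilde\lambda=\lambda+O(R)$.

Extend $M$ and $K$ off $\mathcal S$ by $M=\sum_i\tilde\lambda_iDg_i$ and $K=G^\top M^{-1}G$. Close to $\mathcal S$, the symmetric part of $M$ is at least $\alpha/2$, and (12) persists with a larger $C$. Let $K^\dagger b$ be the unique $u\perp\mathbf 1$ for which $Ku-b$ is parallel to $\mathbf 1$. Define the $C^2$ map

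$$y=\tilde\lambda-K^\dagger G^\top M^{-1}r=\lambda+O(R).$$

We have $Dr=M+GD\tilde\lambda$, and the columns of $D\tilde\lambda$ are orthogonal to $\mathbf 1$. Thus $K^\dagger KD\tilde\lambda=D\tilde\lambda$ and $r^\top GD\tilde\lambda=0$. It follows that

$$Dy=-K^\dagger G^\top+O(\|r\|),\qquad\nabla\tfrac12\|r\|^2=M^\top r.$$

Multiply $y$ and $\frac12\|r\|^2$ by a smooth nonnegative cutoff that equals one near $\mathcal S$. Their Taylor remainders are then $O(\eta^2\|v\|^2)$, with conditional mean $O(\eta^2a)$.

By (5), the conditional mean increment of $\frac12\|r\|^2$ is at most $-\frac\alpha2\eta\|r\|^2+C(\delta'+\eta)\eta a$. Summing gives

$$\mathbb E\sum\eta\|r\|^2\to0.\tag{14}$$

By (3) and (5), the linear term in the increment of $y$ has conditional mean

$$\eta K^\dagger(\bar s-\nu^2\Sigma\lambda)+O(\eta\|r\|^2+\eta\omega a).$$

Its martingale part has total variance at most $C\eta(T'+1)$. By Doob's inequality and (14), the following holds uniformly in $t$, in probability:

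$$\lambda(\theta_t)=\lambda(\theta_0)+\sum_{k<t}\eta K_k^\dagger(\bar s_k-\nu^2\Sigma_k\lambda_k)+o(1).\tag{15}$$

**Step 4: constraints on the gains.** By (5), $\langle\lambda,F\rangle=\langle G\lambda,\mathbb Ev\rangle=\|r\|^2+O(\omega a)$. With (3), this gives

$$\langle\lambda,\bar s\rangle=\nu^2\|\lambda\|_\Sigma^2+\|r\|^2+O(\omega a).\tag{16}$$

Since $1/h$ is Lipschitz on $\Delta$, Lemma 2.4(i), (4) and (5) give, for all $u\in\Delta$,

$$\langle u,\bar s\rangle\ge\nu^2\|\lambda\|_\Sigma^2\,h(u)/h(\lambda)-C\omega a.\tag{17}$$

**Step 5: passage to the limit.** On events of probability tending to one, the run stops because $\chi_t\ge T'$, the residuals are at most $\delta'$, and all accumulated errors above are bounded by a deterministic null sequence. Take any sequence of sample paths from these events.

Interpolate linearly in the clock $\chi\in[0,T']$. Then $\tau$ and $S$ are 1-Lipschitz. By (15), $\lambda$ is within $o(1)$ of a $C$-Lipschitz function. A subsequence therefore converges uniformly to a Lipschitz triple $(\lambda,\tau,S)$, and $\theta$ converges uniformly to $x(\lambda)$.

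Sum (16) and (17) over clock intervals, and pass to the limit in these sums and in (15). Almost everywhere, with primes denoting derivatives in $\chi$,

$$\lambda'=K^\dagger(S'-\tau'\Sigma\lambda),\qquad\tau'+\mathbf 1^\top S'=1,\qquad\tau'\ge0,$$

$$\langle u,S'\rangle\ge\tau'\|\lambda\|_\Sigma^2\,h(u)/h(\lambda)\quad\text{for all }u\in\Delta,\text{ with equality at }u=\lambda.\tag{18}$$

The first equation says that $K\lambda'-S'+\tau'\Sigma\lambda$ is parallel to $\mathbf 1$. Its inner product with $\lambda$ is zero, so

$$K\lambda'+\tau'\Sigma\lambda=S'.\tag{19}$$

Fix a clock time where these relations hold and both $\lambda$ and $h(\lambda)$ are differentiable. Insert the values of $\lambda$ at nearby times as $u$ in (18). The difference of the two sides is minimized at the fixed time, so

$$\langle S',\lambda'\rangle=\tau'\|\lambda\|_\Sigma^2\,(\log h(\lambda))'.\tag{20}$$

The right side is $O(\tau'\|\lambda'\|)$. Pair (19) with $\lambda'$ and use (12). This gives $\|\lambda'\|\le C\tau'$, and then $\|S'\|\le C\tau'$. Hence $\tau'\ge1/C_1$, where $C_1$ does not depend on $T'$.

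Choose $T'=C_1(T+1)$. The limit path then reaches $\tau=T+1$. Reparametrized by $\tau$, it is Lipschitz and solves (1), by (18) and (19).

So every sequence of paths from the good events has a subsequence converging to a solution. If paths farther than $\zeta$ from all solutions occurred in infinitely many good events, they would contradict this. The theorem follows. ∎

### C.6 Proof of Theorem 4.3

Let $\lambda^\star=W_h(\Sigma_0)$. It is the unique minimizer on $\Delta$ of the Lipschitz function

$$\Phi(\lambda)=\log\|\lambda\|_{\Sigma_0}-\log h(\lambda).$$

Along any solution of (1), the argument for (20) gives

$$\dot\Phi=-\frac{\dot\lambda^\top K\dot\lambda}{\|\lambda\|_\Sigma^2}\le-\|\dot\lambda\|^2/C.$$

Test (1) with $u=\lambda^\star$. Using $K^\top\lambda=0$, the optimality of $\lambda^\star$, and (10),

$$\langle\lambda^\star-\lambda,K\dot\lambda\rangle\ge\|\lambda\|_\Sigma^2\frac{h(\lambda^\star)}{h(\lambda)}-\lambda^{\star\top}\Sigma\lambda\ge\|\lambda-\lambda^\star\|^2/C.$$

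Thus $\|\dot\lambda\|\ge\|\lambda-\lambda^\star\|/C$, and so $\dot\Phi\le-(\Phi-\Phi(\lambda^\star))^2/C$. This gives $\Phi-\Phi(\lambda^\star)\le C/\tau$ at slow time $\tau$. All solutions therefore converge to $\lambda^\star$, uniformly in their starting points.

Given $\zeta>0$, choose $T$ so that every solution has $\|x(\lambda(\tau))-x(\lambda^\star)\|\le\zeta$ for $\tau\ge T$. By (13), $\limsup_t\mathbb ER(\theta_t)^4\le C\nu^4$.

For large $t$, apply Theorem 4.2 with horizon $T+1$, conditionally on the history at time $t-\lceil Tn/\eta\rceil$. For small $\eta$ and large $n$, this gives $\|\theta_t-x(\lambda^\star)\|\le2\zeta$ with probability at least $1-2\zeta$.

Finally, $\|\theta_t-x(\lambda^\star)\|\le\operatorname{diam}\mathcal S+R(\theta_t)/\alpha$ has bounded fourth moment. Letting $\zeta\to0$ proves the mean-square limit. The last assertion follows from Lemma 2.4(ii) and (iii). ∎

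### C.7 Proof of Theorem 4.4

Take $d=m$ and $Z=(z_1,\dots,z_m)$, with independent components

$$z_i\sim N\big(e_i,\ \beta^2\varsigma_i(\theta)I_m\big),\qquad\ell_i(\theta;Z)=\tfrac12\|\theta-z_i\|^2.$$

Choose $\gamma_0>0$ so that $\gamma_0\|Y\|<\frac12$ near $\mathcal K$. Choose smooth positive functions $\varsigma_i$ on $\mathbb R^m$, constant outside a compact set, such that for $\lambda\in\Delta$ near $\mathcal K$,

$$\varsigma_i(\lambda)=\frac{1-\gamma_0Y_i(\lambda)}{\lambda_i}.$$

Coupling the Gaussians shows that the sensitivity is at most $C\beta$. Choose $\beta>0$ with $C\beta\le\varepsilon$.

Here $g_i(\theta)=\theta-e_i$. So $x(\lambda)=\lambda$, $M=I$, and $Gu=-u$ for $u\perp\mathbf 1$. The projector $P=\mathbf 1\mathbf 1^\top/m$ has rank one, so averaging $n$ samples gives $\Sigma=\beta^2\operatorname{diag}(\varsigma_i)$. Assumptions 2.1, 2.2 and 4.1 all hold.

For $u\perp\mathbf 1$, we have $Ku=u-\langle\lambda,u\rangle\mathbf 1$. Near $\mathcal K$, we have $\mathcal B_h(\lambda)=\{\mathbf 1\}$ for MGD, and $\Sigma\lambda=\beta^2(\mathbf 1-\gamma_0Y)$. Both sides of (1) have the same inner product with $\lambda$, so (1) is equivalent to its projection onto $\mathbf 1^\perp$. That projection is $\dot\lambda=\beta^2\gamma_0Y(\lambda)$. ∎
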